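# The minimax rate for the sandwich covariance in the quantile single-index coefficient model

Claude

*Autonomous unpublished manuscript*

**Abstract.** The spline estimator of the index in a quantile single-index coefficient model has a normal limit with a sandwich covariance matrix. We determine how accurately this matrix can be estimated. Let the conditional error density, the coefficient functions and the projection entering the sandwich lie in known, sufficiently large Hölder balls of orders $s>0$, $d\ge2$ and $1\le d'\le d-1$. Suppose that the index covariates have a density bounded above and below on a cube, and that uniform nondegeneracy conditions hold. Then, for any fixed number of covariates, the minimax rate is
$$n^{-s/(2s+1)}+n^{-d'/(2d'+2)}+\{n^d(\log n)^{d+1}\}^{-s/(2d+1)}$$
up to constants. For a Lipschitz density and a Lipschitz projection this is $n^{-1/4}$. We also give examples with normal errors in which the usual difference quotient for the density has the wrong limit. Standard errors computed from that limit can be off by any prescribed factor.

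*Keywords:* difference quotient; minimax rate; nonsmooth functional; quantile regression; sandwich covariance; single-index coefficient models

## 1. Introduction

Xia and Li [20] extended the varying coefficient model of Hastie and Tibshirani [8] by letting the coefficients depend on a linear combination of several covariates. The quantile version of their model is
$$Y=g^T(X^T\beta)Z+e,\qquad P(e\le0\mid X,Z)=\tau,\qquad\|\beta\|=1.\tag{1}$$
Zhao, Lian and Liang [21] fitted (1) with splines and obtained the limit law $N(0,V)$ for $\sqrt n(\hat\beta-\beta)$. The matrix $V$ involves $g'$, the conditional density of $e$ at zero, and a projection weighted by that density. Their Proposition 1 gives consistency of a plug-in estimator of $V$, provided that the density is estimated consistently. For the density they use the difference quotient of Hendricks and Koenker [9], in order to avoid smoothing in many dimensions. We ask how far this proposition can be improved.

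In linear quantile regression, the kernel estimator of Powell [17] smooths only the residuals. It remains consistent under misspecification (Angrist, Chernozhukov and Fernández-Val [1]), and Kato [11] derived its limit law and optimal bandwidth. For single-index quantile models, Ma and He [16] and Luo, Baek and Ma [15] study inference and efficiency for the index. Hounyo and Lin [10] prove an impossibility result for quantile regression inference, caused by two-way clustering. We know of no minimax rate for the asymptotic covariance in a semiparametric quantile model.

We find this rate under conditions (B1)–(B5) below. These are uniform versions of the conditions in [21], together with a regularity condition on the design and the restriction $d'\le d-1$. The rate has three terms.

- The term $n^{-s/(2s+1)}$ is the classical cost of estimating a density at a point.
- The term $n^{-d'/(2d'+2)}$ arises because the weighted projection is unstable in the index. Rotating $\beta$ by $\delta$ can change $V$ by an amount of order $\delta^{d'/(d'+1)}$.
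- The term $\{n^d(\log n)^{d+1}\}^{-s/(2d+1)}$ arises because the density is evaluated on an unknown quantile surface.

The third term is related to estimation of the $L_1$ norm of a regression function. For that problem, Lepski, Nemirovski and Spokoiny [14] obtained the upper bound $(n\log n)^{-d/(2d+1)}$ over Hölder balls, with a logarithmic gap to their lower bound. Han, Jiao and Mukherjee [7] showed that this rate is sharp over Nikolskii–Besov balls with finite integrability index. Our lower bound uses priors with matching moments, as in [14] and Cai and Low [3].

Our upper bound estimates Taylor polynomials by products of independent estimators, a device used, for example, by Koltchinskii and Li [13]. To reach the exact logarithmic factor, we compose Taylor polynomials of decreasing degree at increasing resolution. The telescoping over resolutions resembles that of Giles [6].

Section 2 describes the estimator and states the bounds. Section 3 examines the difference quotient, and Section 4 discusses the scope of the results. All proofs are in the Appendix.

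## 2. Covariance estimation in quantile single-index coefficient models

### 2.1. Estimation

We observe $n$ independent copies of $(X,Z,Y)$ from (1), with $X\in[0,1]^q$, $q\ge2$, and $Z\in\mathbb R^p$. Let $f(\cdot\mid x,z)$ be the conditional density of $e$, and put
$$Q(x,z)=g^T(x^T\beta)z,\qquad D(x,z)=g'^T(x^T\beta)z,\qquad f_0(x,z)=f(0\mid x,z).$$
Let $\mathcal M$ be the space of square integrable functions of the form $a^T(x^T\beta)z$. Let $E_{\mathcal M}$ be the least squares projection onto $\mathcal M$ with weight $f_0$. Define
$$R=DX-E_{\mathcal M}[DX],\qquad\Phi=E[f_0RR^T],\qquad\Sigma=\tau(1-\tau)E[RR^T].$$
Since $DX^T\beta\in\mathcal M$, we have $\Phi\beta=\Sigma\beta=0$. Theorem 2 of [21] expresses the covariance through a Jacobian whose columns span $\beta^\perp$. An equivalent expression is
$$V=(\Phi+\beta\beta^T)^{-1}\Sigma(\Phi+\beta\beta^T)^{-1}.\tag{2}$$
It does not depend on the sign convention for $\beta$.

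The estimator uses the exponents $s,d,d'$ and the bound $M$ in Section 2.2. Set
$$\ell_n=\{n^d(\log n)^{d+1}\}^{-1/(2d+1)},\qquad r_n=n^{-s/(2s+1)}+n^{-d'/(2d'+2)}+\ell_n^s,$$
and let $\epsilon_n=n^{-d/(2d+1)}$, $K_*=\lceil r_n^{-1/d'}\rceil$ and $n_0=\lfloor n/6\rfloor$. Truncation always refers to $[-M_1,M_1]$, where $M_1=1+\sqrt pM^2$. We write $|S|$ for volume, $\iota_j$ for the $j$th coordinate vector and $\rho_\tau$ for the check loss. All subsamples below are disjoint.

*Slab fits.* For a unit vector $b$, divide the range of $x^Tb$ over the cube into $K$ equal intervals. Their preimages form a partition $\mathcal S(b,K)$ of the cube into slabs. Let $\mathcal V$ be the space of functions $\pi^T(x)z$, where the components of $\pi$ are polynomials in $x$ of degree less than $d$.

A $(b,K,n')$ *fit* uses a new subsample of size $n'$. On each slab with $K|S|\ge n^{-1/2}$, it minimizes the check loss over $\mathcal V$, using the first $N_S=\lfloor n'|S|/(2M)\rfloor$ observations in that slab. On the other slabs it is zero. If any fit lacks the required observations, we set all final estimates to zero.

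*Step 1: the index.* Take $\epsilon_n$-nets of minimal size for the unit sphere and, in supremum norm, for the Hölder ball in (B3). Using $n_0$ observations, let $\hat Q$ minimize the check loss over the resulting functions $a^T(x^Tb)z$.

Divide the cube into sufficiently small congruent cubes, not depending on $n$. Choose a smooth probability density $\phi$ supported inside each of them. For a function $F(x,z)$, let $\operatorname{dir}(F)$ be the unit vector along the longest of the finitely many vectors
$$-\int F(x,\iota_j)\nabla\phi(x)\,dx.\tag{3}$$
These are average derivatives in the sense of Chaudhuri, Doksum and Samarov [5]. If $s<1/2$, put $\hat\beta=\operatorname{dir}(\hat Q)$. Otherwise put $\hat\beta=\operatorname{dir}(F)$, where $F$ is a $(\operatorname{dir}(\hat Q),\lceil n^{1/4}\rceil,n_0)$ fit.

*Step 2: the derivative.* Compute a $(\hat\beta,K_*,n_0)$ fit. Let $\tilde D$ be its derivative in the direction $\hat\beta$, taken within each slab and then truncated.

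*Step 3: a weight replacing the density.* Suppose first that $s\ge(d+1)/(2d)$. Let $\kappa$ be a bounded kernel on $[-1,1]$ with integral one and $\int y^k\kappa(y)\,dy=0$ for $1\le k<s$. We use Powell's weight
$$\hat w(y,x,z)=h^{-1}\kappa\{(y-\hat Q(x,z))/h\},\qquad h=n^{-1/(2s+1)}.\tag{4}$$

If $s<(d+1)/(2d)$, we correct for the error in the fitted surface. Let $L$ be the least integer with $2^{Ld}\ge\log n$, and set
$$K_j=2^j\lceil(n/\log n)^{1/(2d+1)}\rceil,\qquad m_j=\lceil2^{-jd}\log n\rceil,\qquad0\le j\le L.$$
Let $\tilde Q_0$ be a truncated $(\hat\beta,K_0,n_0)$ fit. For $1\le j\le L$, let $\tilde Q_{j,1},\dots,\tilde Q_{j,2m_j}$ be truncated $(\hat\beta,K_j,n_j)$ fits, where $n_j=\lfloor2^{-j/2}n_0/(5m_j)\rfloor$. The fits with $j\ge1$ use fewer than $n_0$ observations in total. For $1\le l\le m_j$, put
$$\xi_{1l}=\tilde Q_{1,l}-\tilde Q_0,\qquad\xi_{jl}=\tilde Q_{j,l}-\tilde Q_{j-1,m_{j-1}+l}\quad(j\ge2).$$
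Define $c_k=c_k(x,z)$ by the polynomial identity
$$\sum_kc_kt^k=\prod_{j=1}^L\ \sum_{k=0}^{m_j}\frac{t^k}{k!}\prod_{l=1}^k\xi_{jl}.\tag{5}$$
Let $S_j(x)$ be the slab of $\mathcal S(\hat\beta,K_j)$ containing $x$. For a large constant $C_1$, put
$$\eta(x)=\min\{1,K_0|S_0(x)|,\dots,K_L|S_L(x)|\},\qquad h_x=C_1\ell_n\eta(x)^{-1/2}.$$
Now let $\kappa$ be a real Schwartz function with integral one and Fourier transform supported in $[-1,1]$. Let $\chi$ be smooth, equal to one near zero, and supported in $[-1/(2M),1/(2M)]$. Set $\hat w=0$ where $\eta(x)<n^{-1/2}$. Elsewhere set
$$\hat w(y,x,z)=\chi(y-\tilde Q_0)\sum_kc_kh_x^{-k-1}\kappa^{(k)}\{(\tilde Q_0-y)/h_x\}.\tag{6}$$

*Step 4: the sandwich.* On $S\in\mathcal S(\hat\beta,K_*)$, rescale $x^T\hat\beta$ affinely to $t\in[0,1]$, and define
$$B_S=z\otimes(1,t,\dots,t^{\lceil d'\rceil-1})^T,\qquad\tilde T=(\tilde Dx^T,B_S^T)^T.$$
For symmetric matrices $G,H$ partitioned like $\tilde T\tilde T^T$, put
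$$\Psi(G,H)=\big(\Omega G\Omega^T,\ \tau(1-\tau)\Omega H\Omega^T\big),\qquad\Omega=(I_q,\,-G_{12}G_{22}^{-1}).$$
Multiply $\Psi$ by a cutoff so that it is smooth and compactly supported. The cutoff equals one on $\{\|G\|+\|H\|\le C,\ G_{22}\succeq I/C\}$, for a large constant $C$.

Take a last subsample of size $n_0$. Let $\hat p_S$ be the fraction of it in $S$, and let $\hat U_S$ be the average of $\hat U=(\hat w\tilde T\tilde T^T,\tilde T\tilde T^T)$ over those observations. Our estimator is
$$(\hat\Phi,\hat\Sigma)=\sum_{S:\,\hat p_S>0}\hat p_S\Psi(\hat U_S).$$
We obtain $\hat V$ by substituting $\hat\Phi,\hat\Sigma,\hat\beta$ in (2), with $\hat V=0$ if the inverse does not exist.

### 2.2. Large sample properties

The Hölder norm $\|\cdot\|_{(a)}$ is the sum of the supremum norms of the derivatives of orders $0,\dots,\lceil a\rceil-1$ and the Hölder constant, with exponent $a-\lceil a\rceil+1$, of the last derivative. Thus $a=1$ means Lipschitz continuity.

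Fix $\tau\in(0,1)$, $q\ge2$, $p\ge1$, $s>0$, $d\ge2$, $1\le d'\le d-1$ and $M\ge1$. Let $\mathcal P$ be the class of laws that satisfy (1) and the following conditions.

- **(B1)** The density of $X$ lies between $1/M$ and $M$ on $[0,1]^q$. Also, $\|Z\|\le M$ and $E(ZZ^T\mid X)\succeq I/M$.
- **(B2)** For all $(x,z)$, $f(\cdot\mid x,z)\le M$. On $[-1/M,1/M]$, $f(\cdot\mid x,z)\ge1/M$ and $\|f(\cdot\mid x,z)\|_{(s)}\le M$.
- **(B3)** $\|g_j\|_{(d)}\le M$ on $[-\sqrt q,\sqrt q]$ for every $j$.
- **(B4)** $E_{\mathcal M}[DX]=A(X^T\beta)Z$, where $\|A_{jl}\|_{(d')}\le M$ on $[-\sqrt q,\sqrt q]$ for all $j,l$.
- **(B5)** $v^T\Phi v\ge\|v\|^2/M$ for all $v\perp\beta$.

Condition (B1) strengthens the boundedness condition (A1) of [21]. Their (A2) corresponds to $s=1$. As in [21], $f$ need not be continuous in $(x,z)$. Conditions (B3) and (B4) are uniform forms of their (A3) and (A4).

We take $d'\le d-1$ because $A^T(u)\beta=ug'(u)$, so a larger $d'$ would impose further smoothness on $g$. Their (A5) asks that $\Phi$ be positive definite. Since $\Phi\beta=0$, it has to be read on $\beta^\perp$, as in (B5).

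**Theorem 1.** *Uniformly over $\mathcal P$, the estimator of Section 2.1 satisfies*
$$\|\hat\Phi-\Phi\|+\|\hat\Sigma-\Sigma\|+\|\hat V-V\|=O_p(r_n).$$

**Theorem 2.** *If $M$ is sufficiently large, there is $c>0$ such that*
$$\liminf_{n\to\infty}\ \inf_{\check V}\ \sup_{P\in\mathcal P}P\big(\|\check V-V\|\ge cr_n\big)\ge\frac14.$$
*The infimum is over all estimators, including randomized ones.*

Thus $r_n$ is the minimax rate, and the lower bound also covers bootstrap estimates of $V$. In the setting $s=1$ of [21],
$$r_n\asymp\begin{cases}n^{-d'/(2d'+2)},&1\le d'\le2,\\ n^{-1/3},&d'\ge2.\end{cases}$$
When $s\le1/2$, we have $r_n\asymp\ell_n^s$. Each of the three terms is therefore needed.

**Remark 1.** The lower bound $n^{-d'/(2d'+2)}$ is proved in a model with one unknown scalar. Its proof also applies to $0\le d'<1$, where $d'=0$ means that $A$ is only bounded. In that case $V$ has no uniformly consistent estimator. Yet for $s\ge1/2$ the index is still uniformly root-$n$ estimable, since the analysis of Step 1 does not use (B4).

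The construction for the third term also limits the accuracy of the normal approximation itself. Let $\mathsf N$ be the standard normal distribution function.

**Theorem 3.** *Let $s\le1$ and let $M$ be sufficiently large. There is $c>0$ such that, for all large $n$ and every estimator $\check\beta$,*
$$\sup_{P\in\mathcal P:\ \beta=\iota_1}\ \sup_x\Big|P\{\sqrt n(\check\beta_2-\beta_2)\le x\}-\mathsf N\big(x/V_{22}^{1/2}\big)\Big|\ge c\ell_n^s.$$

Since $\sqrt n\,\ell_n\to\infty$, no estimator attains the limit law of [21] with uniform error $O(n^{-1/2})$ over this class.

## 3. The difference quotient

The density estimate used in [21] is $2h_n/(\hat Q_{\tau+h_n}-\hat Q_{\tau-h_n})$, where $\hat Q_t$ is the fit at level $t$ and $h_n\asymp n^{-1/3}$. Already in the linear case, this construction presumes a correct model at nearby levels (Koenker [12], Section 3.4). Model (1) restricts only one level. The resulting error can be of any size.

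**Example 1.** Let $X$ be uniform on the cube. Let $Z=(1,Z_2)^T$, where $Z_2$ is bounded, symmetric and nondegenerate. Let $\xi$ be normal with variance one and $\tau$th quantile zero, and suppose that $X,Z_2,\xi$ are independent. For an even function $\omega$ bounded between positive constants, set
$$Y=X_1Z_2+\xi/\omega(Z_2),\qquad\lambda=\frac{E[\omega(Z_2)Z_2^2]}{E\omega(Z_2)\,EZ_2^2}.$$
This law belongs to $\mathcal P$ for all admissible $s,d,d'$ when $M$ is large.

Let $\hat Q_t$ minimize the check loss at level $t$ over unit indices and spline coefficient functions. The splines have a fixed order of at least two and $K$ equally spaced knots on $[-\sqrt q,\sqrt q]$. They are bounded by a fixed constant larger than $\sqrt q$.

**Proposition 1.** *In Example 1, suppose that $K\log n=o(n^{1/3})$ and $h_n\asymp n^{-1/3}$. Then*
$$\Big\|\frac{\hat Q_{\tau+h_n}-\hat Q_{\tau-h_n}}{2h_n}-\frac1{Ef_0}\Big\|_{L_2(P)}\to0\quad\text{in probability}.$$
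*The sandwich formula with the constant $Ef_0$ in place of $f_0$ equals $\lambda^2V$. Every $\lambda\in(0,\infty)$ occurs for some choice of $Z_2$ and $\omega$.*

Suppose that a nominal 95% interval is centred at an estimator with limit law $N(0,V)$ and uses a consistent estimate of $\lambda^2V$. Its limiting coverage is $2\mathsf N(1.96\lambda)-1$, which can be any number in $(0,1)$.

**Remark 2.** At the population level, the same calculation applies to the heteroscedastic design in Example 1 of [21]. There $f_0\propto(1+|Z_1|)^{-1}$, and $Z_1,Z_2$ are standard normal with correlation $1/2$. By symmetry, the quotient again targets $Ef_0$. Also,
$$E(f_0D^2\mid X)-Ef_0\,E(D^2\mid X)=(g_1'+g_2'/2)^2\operatorname{Cov}(f_0,Z_1^2),$$
and the covariance is negative. Permutation symmetry in $X$ makes all the sandwich matrices multiples of $I-\beta\beta^T$. The population version of the formula therefore understates every standard error.

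Table 1 of [21] agrees with this. For heteroscedastic normal errors, $\tau=0.5$ and $n=600$, the ratios of formula-based to empirical standard deviations are $0.85$, $0.94$ and $0.88$.

## 4. Conclusion and discussion

Under (B1)–(B5), the sandwich covariance can be estimated at the rate $r_n$ without any continuity of the conditional density in the covariates. For large $M$, no estimator is uniformly faster. The lower bounds also hold for every larger class of laws.

Our estimator is designed to establish the rate. Its tuning uses the constants of the class, and its first step searches over a net. Condition (B1) excludes the case $X=Z$. We have not studied adaptation to unknown smoothness or the best attainable coverage error of confidence intervals, and we do not claim that Theorem 3 is sharp.

## Appendix: Technical proofs

Constants $c,C$ may change from line to line, and $n$ is large. All $O_p$ statements are uniform over $\mathcal P$. For functions of $(x,z)$, $\|\cdot\|_2$ is the $L_2(P)$ norm. The sign of $\beta$ is chosen to agree with its current estimate. Put $\sigma=\min(s,1/2)$. The definitions give
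$$K_*\le2n^{1/4},\qquad K_*^{-d'}\le r_n,\qquad K_*\le2/r_n,\qquad K_*n^{-1/2}\le2r_n.\tag{7}$$

Every slab fit has $K\le2n^{1/4}$ and $n'\ge cn/\log n$. Hence $N_S\ge n^{1/5}$ on retained slabs, and the discarded slabs have total volume at most $n^{-1/2}$. By Chernoff's inequality, the probability of any shortage of observations is at most $Cn\exp(-n^{1/5}/4)$.

We may therefore extend each subsample to an infinite sequence. Given the slab direction, the observations used in $S$ are then independent draws from $P(\cdot\mid X\in S)$. They are also independent across slabs and across fits.

**Lemma 1.** *Let $Q^*$ and the members of a finite class $\mathcal F$ be uniformly bounded. Suppose that*
$$c\|F-Q^*\|_2^2\le E\{\rho_t(Y-F)-\rho_t(Y-Q^*)\}\le C\|F-Q^*\|_2^2,\qquad F\in\mathcal F.\tag{8}$$
*Suppose also that $1+\log\#\mathcal F\le Cn\epsilon^2$ and $\min_{F\in\mathcal F}\|F-Q^*\|_2\le C\epsilon$. If the average loss of $\hat F\in\mathcal F$ is within $C\epsilon^2$ of the minimum, then $\|\hat F-Q^*\|_2=O_p(\epsilon)$.*

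**Proof.** The loss difference is bounded by $|F-Q^*|$. Put $v^2=(\log\#\mathcal F+x)/n$. By Bernstein's inequality, with probability at least $1-2e^{-x}$, each average loss difference is within $C(v\|F-Q^*\|_2+v^2)$ of its mean. Comparing $\hat F$ with the member nearest to $Q^*$ and using (8) gives $\|\hat F-Q^*\|_2\le C(v+\epsilon)$. □

For $t=\tau$ and $Q^*=Q$, the conditional excess loss is $\int_0^{F-Q}\{P(e\le y\mid x,z)-\tau\}\,dy$. Thus (B2) implies (8) for bounded $F$, also conditionally on a slab.

The next lemma is a Bahadur representation of the type proved by Chaudhuri [4]. For $S\in\mathcal S(b,K)$, write
$$[F]_S=\sup_{x\in S,\ \|z\|\le M}\big(|F|+K^{-1}\|\nabla_xF\|\big).$$

**Lemma 2.** *Let $K\to\infty$, $K\le2n^{1/4}$ and $\|b-\beta\|\le1/K$. Then*
$$[F]_S^2\le CE(F^2\mid X\in S),\qquad F\in\mathcal V.\tag{9}$$
*Let $n^{1/5}\le N\le n$ and $u_N=(\log n/N)^{1/2}$. The fit based on $N$ observations in $S$ equals $F_S^*+G_S+W_S$. Here $F_S^*$ is nonrandom, and*
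$$[F_S^*-Q]_S\le CK^{-d},\qquad EG_S=0,\qquad E[G_S]_S^2\le C/N.$$
*With probability at least $1-n^{-3}$, we have $[G_S]_S\le Cu_N$ and $[W_S]_S\le Cu_N^{1+\sigma}$.*

**Proof.** Choose a point $x_0$ of the cube on the middle hyperplane of $S$. Up to its boundary, $S$ contains $x_0+([0,1]^q-x_0)/(2K)$, and hence a ball of radius $1/(4K)$. By John's theorem, an affine image of the convex set $S$ lies between the concentric balls of radii $1$ and $q$. The linear part of this map has norm at most $CK$.

For $F=\pi^Tz$, condition (B1) gives $E(F^2\mid X\in S)\ge c|S|^{-1}\int_S\|\pi\|^2$. Equivalence of norms for polynomials on the two balls now proves (9).

On $S$, the variable $x^T\beta$ ranges over an interval of length at most $C/K$. Taylor expansion of $g$ gives $F_0\in\mathcal V$ with $[F_0-Q]_S\le CK^{-d}$. By (8), (9) and convexity, the population loss on $S$ has a minimizer $F_S^*\in\mathcal V$ satisfying the same bound with a larger constant.

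Let $\psi$ be a vector of orthonormal basis functions of $\mathcal V$ under $P(\cdot\mid X\in S)$. It is bounded by (9). A subgradient of the average loss at $F_S^*+t^T\psi$ is
$$\Gamma_N(t)=N^{-1}\sum_i\psi_i\big(1\{Y_i\le F_S^*(X_i,Z_i)+t^T\psi_i\}-\tau\big).$$
Its mean $\Gamma(t)$ vanishes at zero. By (B2), for small $t$,
$$\|\Gamma(t)-Ht\|\le C\|t\|^{1+\sigma},\qquad H=E\{f(F_S^*-Q\mid X,Z)\psi\psi^T\mid X\in S\}\succeq I/M.$$
Put $t_0=-H^{-1}\Gamma_N(0)$ and $G_S=t_0^T\psi$. The claims about $G_S$ follow from (9) and Hoeffding's inequality.

For $\|t\|\le Cu_N$, the summands of $\Gamma_N(t)-\Gamma_N(0)$ are bounded and have variance at most $Cu_N$. Apply Bernstein's inequality to them on a grid of mesh $1/n$. Apply it also to $1\{|Y_i-F_S^*-t^T\psi_i|\le C/n\}$, which controls the change between grid points. With probability at least $1-n^{-4}$, uniformly in these $t$,
$$\|\Gamma_N(t)-H(t-t_0)\|\le C(u_N^{3/2}+u_N^{1+\sigma})\le Cu_N^{1+\sigma}.$$
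Hence $(t-t_0)^T\Gamma_N(t)>0$ on the sphere $\|t-t_0\|=C'u_N^{1+\sigma}$, for large $C'$. By convexity, every minimizer lies in the ball bounded by this sphere. This gives the bound on $W_S$. □

Call a uniformly bounded function $\varphi(x,z)$ *admissible* if it depends on the data only through Step 1.

**Lemma 3.** *We have $\|\hat Q-Q\|_2+\|\hat\beta-\beta\|=O_p(\epsilon_n)$ and $K_*\|\hat\beta-\beta\|=O_p(r_n)$. For each admissible $\varphi$,*
$$\int\varphi(\tilde D-D)\,dP=O_p(r_n),\qquad\int(\tilde D-D)^2\,dP=O_p(r_n).$$

**Proof.** A Hölder ball of order $d$ on an interval has supremum-norm entropy at most $C\epsilon^{-1/d}$ at radius $\epsilon$ ([19], Theorem 2.7.1). Since $\epsilon_n^{-1/d}=n\epsilon_n^2$, Lemma 1 gives the bound for $\hat Q$.

By (B5), $ED^2\ge c$. Since $g'$ is Lipschitz, some $g_j'(x^T\beta)$ has constant sign and absolute value at least $c$ on one of the small cubes in Step 1. For $F=Q$, the vectors (3) equal $\beta\int g_j'(x^T\beta)\phi(x)\,dx$. They are all parallel to $\beta$, and the longest has length at least $c$. Consequently $\|\operatorname{dir}(F)-\beta\|$ is at most $C$ times the largest error in (3). By (B1), $\|\operatorname{dir}(\hat Q)-\beta\|=O_p(\epsilon_n)$. This is $o_p(n^{-1/4})$, so Lemma 2 applies.

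Consider a slab fit with $n'=n_0$, so that $N_S\asymp n|S|$. Summing over retained slabs and using Jensen's inequality gives
$$\sum_S\frac{|S|^2}{N_S}\le\frac Cn,\qquad\sum_S\frac{|S|}{N_S}\le\frac{CK}n,\qquad\sum_S|S|u_{N_S}^{1+\sigma}\le C\Big(\frac{K\log n}n\Big)^{(1+\sigma)/2}.\tag{10}$$
The $G_S$ are independent and centred. Lemma 2 and (10) therefore show that the error in (3) is $O_p(\Delta_K)$, where
$$\Delta_K=n^{-1/2}+K^{-d}+(K\log n/n)^{(1+\sigma)/2}.$$
If $s\ge1/2$, the last term is $o(n^{-1/2})$ for $K\le2n^{1/4}$. Hence $\|\hat\beta-\beta\|=O_p(n^{-1/2})$, and we apply (7). If $s<1/2$, then $\epsilon_n\le\ell_n^{2s}\le r_n^2$, so $K_*\epsilon_n\le2r_n$. This proves the claims about $\hat\beta$.

Next, $\hat\beta^T\nabla_xQ=D+O(\|\hat\beta-\beta\|^2)$ and $u_N^{2+2\sigma}\le C/N$. Before truncation, the same calculation gives
$$\int\varphi(\tilde D-D)\,dP=O_p(K_*\Delta_{K_*}),\qquad\int(\tilde D-D)^2\,dP=O_p\big(K_*^{2-2d}+K_*^3/n+n^{-1/2}\big).$$
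By (7) and $d'\le d-1$, all these terms are $O_p(r_n)$, except possibly the last part of $K_*\Delta_{K_*}$ when $s<1/2$. The ratio of that part to $r_n$ is at most
$$Cr_n^{-(5+s)/2}(\log n/n)^{(1+s)/2}.$$
This tends to zero, because $r_n\ge n^{-s/2}$ and $s(5+s)/4<(1+s)/2$. Finally, truncation does not increase $|\tilde D-D|$, and it changes $\tilde D$ by at most the squared error before truncation. □

Let $\bar f(x,z)=\int\hat w(y,x,z)f(y-Q\mid x,z)\,dy$. Let $E_*$ denote expectation conditional on Step 1 and, when it is used, on $\tilde Q_0$.

**Lemma 4.** *If $C_1$ is sufficiently large, then for each admissible $\varphi$,*
$$\int\varphi(\bar f-f_0)\,dP=O_p(r_n),\qquad\int(\bar f-f_0)^2\,dP=O_p(r_n).$$
*With probability tending to one, $\sup_{x,z}E_*\int\hat w^2f(y-Q\mid x,z)\,dy\le Cnr_n^2$.*

**Proof.** For the weight (4), condition (B2) gives
$$|\bar f-f_0|\le C\big(h^s+|\hat Q-Q|^{\min(s,1)}\big).$$
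When $s\ge(d+1)/(2d)$ we have $\epsilon_n^{\min(s,1)}\le r_n$. Hence $\|\bar f-f_0\|_2=O_p(r_n)$. The last claim follows from $1/h\le nr_n^2$.

Now let $s<(d+1)/(2d)$, so that $s<3/4$, and consider (6). The partitions are nested. For $t\le1$, the set $\{\eta<t\}$ is therefore a disjoint union of maximal slabs with $|S|<t/K_j$. The corresponding numbers $1/K_j$ sum to at most one. Thus
$$|\{\eta<t\}|\le t,\qquad\int h_x^{2s}\,dP\le C\ell_n^{2s}.\tag{11}$$
The set $\{\eta<n^{-1/2}\}$ contributes $O(n^{-1/2})$ to both integrals in the lemma. Fix $(x,z)$ outside this set. Write $h=h_x$ and $a=\ell_n\eta(x)^{-1/2}\log n$. Then $a/h=(\log n)/C_1$, and $a\to0$ uniformly.

*Moments of the fits.* Note that $\ell_n\log n=(\log n/n)^{d/(2d+1)}$. By Lemma 2, with probability tending to one, $|\tilde Q_0-Q|\le Ca$ at all points under consideration. For $j\ge1$, the number $N$ of observations used in $S_j(x)$ satisfies
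$$\frac1N\le\frac{C2^{j/2}m_jK_j}{n\eta(x)}\le C2^{(3/2-d)j}a^2\le C2^{-j/2}a^2.$$
Since $N\ge n^{1/5}$, it follows that $u_N^{1+\sigma}=o(a/\log n)$. We also have $K_j^{-d}\le2^{-jd}a$ and $2^{-jd}\ge c/\log n$.

On the event in Lemma 2, truncation is inactive. The complement contributes $O(1/n)$ to the first two moments. Put $\bar Q_j=E_*\tilde Q_{j,1}$, $\bar Q_0=\tilde Q_0$ and $\delta_j=\bar Q_j-\bar Q_{j-1}$. We obtain, for $1\le j\le L$,
$$|\bar Q_j-Q|+|\delta_j|\le C_22^{-jd}a,\qquad E_*\xi_{jl}=\delta_j,\qquad(E_*\xi_{jl}^2)^{1/2}\le C_22^{-j/4}a,\tag{12}$$
where $C_2$ does not depend on $C_1$.

The $\xi_{jl}$ are conditionally independent. Let $\Lambda=\sum_k|c_k|h^{-k}$. By (5), (12) and Minkowski's inequality,
$$(E_*\Lambda^2)^{1/2}\le\prod_{j=1}^L\exp(C_22^{-j/4}a/h)\le n^\vartheta,\qquad\vartheta=6C_2/C_1.\tag{13}$$
Choose $C_1\ge e^2C_2$ so large that
$$n^{2\vartheta}\le\min\big(K_0,\ \ell_n^{-s},\ n\ell_n^{2s+1}\big).\tag{14}$$
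This is possible because each quantity on the right exceeds a positive power of $n$. For the third, this uses $s<(d+1)/(2d)$.

*Bias.* The function $y\mapsto\chi(y-\tilde Q_0)f(y-Q\mid x,z)$ has bounded Hölder norm of order $s$ on $\mathbb R$ and equals $f_0$ at $Q$. Let $F$ be its convolution with $h^{-1}\kappa(\cdot/h)$. Then
$$\bar f=\sum_kc_kF^{(k)}(\tilde Q_0),\qquad|F(t)-f_0|\le C(h^s+|t-Q|^s),\qquad h\|F'\|_\infty\le Ch^s.\tag{15}$$
Let $\mathcal B$ be the space of bounded functions with spectrum in $[-1/h,1/h]$, which contains $F$. Its members are entire and satisfy Bernstein's inequality $h\|\psi'\|_\infty\le\|\psi\|_\infty$ ([2], Chapter 11). Writing $\partial$ for differentiation, the translation $e^{\delta\partial}$ is an isometry of $\mathcal B$.

Put $\mathcal T_j=\sum_{k\le m_j}(\delta_j\partial)^k/k!$. By (12), $|\delta_j|/h\le m_j/e^2$. Hence, for $\psi\in\mathcal B$,
$$\|(\mathcal T_j-e^{\delta_j\partial})\psi\|_\infty\le h\|\psi'\|_\infty\sum_{k>m_j}\frac{(m_j/e^2)^k}{k!}\le e^{-m_j}h\|\psi'\|_\infty.$$
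In particular, $\mathcal T_j$ has norm at most $1+e^{-m_j}$ on $\mathcal B$. Since $m_j\ge2^{(L-j-1)d}$, we have $\sum_je^{-m_j}\le C$. The operators commute, so replacing them one at a time gives
$$\Big\|\prod_j\mathcal T_jF-\prod_je^{\delta_j\partial}F\Big\|_\infty\le Ch\|F'\|_\infty\le Ch^s.$$
By independence, $E_*\bar f=(\prod_j\mathcal T_jF)(\tilde Q_0)$. Also, $\tilde Q_0+\sum_j\delta_j=\bar Q_L$ and $|\bar Q_L-Q|\le Ch$. Therefore
$$|E_*\bar f-f_0|\le Ch_x^s.\tag{16}$$

*Variance.* Since $c_0=1$, (15) and Bernstein's inequality give $|\bar f-f_0|\le C(a^s+\Lambda h^s)$. By (13),
$$E_*(\bar f-f_0)^2\le Cn^{2\vartheta}h_x^{2s}.$$
Together with (11) and (14), this proves the second claim.

The restrictions of $\bar f$ to different slabs of $\mathcal S(\hat\beta,K_0)$ are conditionally independent. Each slab has probability at most $C/K_0$. By the Cauchy–Schwarz inequality within slabs,
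$$\operatorname{Var}_*\Big(\int\varphi\bar f\,dP\Big)\le CK_0^{-1}n^{2\vartheta}\ell_n^{2s}\le C\ell_n^{2s}.$$
With (11) and (16), this proves the first claim.

Finally, Plancherel's identity gives $\int(\kappa^{(k)})^2\le\int\kappa^2$, so $\int\hat w^2\,dy\le C\Lambda^2/h$. By (13) and (14), its expectation is at most $Cn^{2\vartheta}/\ell_n\le Cn\ell_n^{2s}$. □

**Proof of Theorem 1.** Put $\delta=\|\hat\beta-\beta\|$. Define $T$ like $\tilde T$, with $D$ in place of $\tilde D$. Let $U=(f_0TT^T,TT^T)$ and $U_S=E(U\mid X\in S)$. By (9), $E(f_0B_SB_S^T\mid X\in S)\succeq cI$. Thus the cutoff does not affect $\Psi(U_S)$.

We first show that
$$\sum_SP(S)\Psi(U_S)=(\Phi,\Sigma)+O(K_*^{-d'}+K_*\delta).\tag{17}$$
Write $B_S1_S=z\otimes\pi_S(x^T\hat\beta)$, where $\pi_S$ has total variation at most $C$ on $\mathbb R$. The components of $z\otimes\pi_S(x^T\beta)$ belong to $\mathcal M$, so they are orthogonal to $R$ with weight $f_0$.

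For each $u$, the indicators $1\{x^T\hat\beta\le u\}$ and $1\{x^T\beta\le u\}$ differ on a subset of the cube of volume at most $C\delta$. Integrating against the variation of $\pi_S$ gives
$$\|E(f_0RB_S^T1_S)\|\le C\delta.$$
By (B4), there is a matrix $A_S$ such that $DX=R+A_SB_S+O(K_*^{-d'}+\delta)$ on $S$. Let $R_S$ be the residual of the $f_0$-weighted regression of $DX$ on $B_S$ within $S$. It follows that, on $S$,
$$\|R_S-R\|\le C\{K_*^{-d'}+\delta/P(S)\}.$$
Both residuals are bounded, and
$$\Psi(U_S)=E\{(f_0R_SR_S^T,\ \tau(1-\tau)R_SR_S^T)\mid X\in S\}.$$
Summing over $S$ proves (17). Its remainder is $O_p(r_n)$ by Lemma 3.

Let $S_i$ be the slab containing the $i$th observation of the last subsample. Taylor's formula gives
$$(\hat\Phi,\hat\Sigma)=\sum_S\hat p_S\Psi(U_S)+\frac1{n_0}\sum_i\Psi'(U_{S_i})(\hat U_i-U_{S_i})+O\Big(\sum_S\hat p_S\|\hat U_S-U_S\|^2\Big).\tag{18}$$
Condition on Steps 1–3. The first term differs from the left side of (17) by $O_p(n^{-1/2})$.

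The conditional mean of $\hat U$ given $(X,Z)$ is $\bar U=(\bar f\tilde T\tilde T^T,\tilde T\tilde T^T)$. Since $\tilde D$ is bounded, each entry of $\bar U-U$ has the form
$$\varphi_1(\tilde D-D)+\varphi_2(\bar f-f_0)+O\{(\tilde D-D)^2+(\bar f-f_0)^2\},$$
with admissible $\varphi_1,\varphi_2$. The entries of $\Psi'(U_S)$, viewed as functions of $x$, are also admissible. By Lemmas 3 and 4, the second term of (18) has conditional mean $O_p(r_n)$. Its conditional variance is at most $C(1+\int\hat w^2\,dP)/n=O_p(r_n^2)$.

The remainder in (18) has conditional expectation at most
$$C\int\{(\tilde D-D)^2+(\bar f-f_0)^2\}\,dP+\frac Cn\sum_S\{1+E(\hat w^2\mid X\in S)\}=O_p(r_n+K_*r_n^2).$$
This is $O_p(r_n)$ by (7). The bounds for $\hat\Phi$ and $\hat\Sigma$ follow. The bound for $\hat V$ follows from (2), because $\Phi+\beta\beta^T\succeq I/M$. □

For the lower bounds, take $Z_1=1$ and let the other components of $Z$ be independent random signs, independent of $(X,Y)$. Only the first coefficient function is nonzero, and we call it $g$.

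Fix a smooth, positive, bounded density $p_0$ with $\tau$th quantile zero and bounded $(\log p_0)''$. Choose it so that $p_0=1$ on an interval $[-c_0,c_0]$.

Suppose that $X$ is uniform, $\beta=\iota_1$, and $f_0$ depends only on $X_1$. Then
$$E_{\mathcal M}[DX]=g'(X_1)(X_1,1/2,\dots,1/2)^T,$$
so a bound on $\|g\|_{(d)}$ gives (B4) for large $M$. Moreover, $\Phi=\frac1{12}\int_0^1f_0g'^2\cdot(I-\iota_1\iota_1^T)$ and
$$V_{22}=12\tau(1-\tau)\nu,\qquad\nu=\frac{\int_0^1g'^2}{\big(\int_0^1f_0g'^2\big)^2}.\tag{19}$$

**Lemma 5.** *Let $s\le1$ and let $M$ be large. There are priors $\Pi_0,\Pi_1$ on laws of this form in $\mathcal P$ such that the two mixture laws of the sample are at total variation distance $o(\ell_n)$. Uniformly on their supports, $\nu\to1$. For nonrandom $\nu_n\to1$ and $h\asymp\ell_n$,*
$$\nu=\nu_n+2h^s\Gamma+\varrho,$$
*where, under $\Pi_i$, $1/2\le(-1)^i\Gamma\le1$ and $E|\varrho|=o(h^s)$.*

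**Proof.** For a small constant $c_1>0$, set
$$m=\lceil2\log n\rceil,\qquad K=\lceil(n/\log n)^{1/(2d+1)}\rceil,\qquad a=c_1K^{-d},\qquad h=a/(\pi m).$$
Let $\psi$ be smooth and supported in $(0,1)$, with $0\le\psi\le1$ and $\psi=1$ on $[1/8,7/8]$. Put
$$\theta(u)=\pi h\sum_{j=1}^Kb_j\psi(Ku-j+1).$$
Under $\Pi_0$ and $\Pi_1$, the $b_j$ are independent Binomial$(m,1/2)$ variables conditioned to be even and odd, respectively. Their moments of order less than $m$ agree, since $\sum_b(-1)^b\binom mbb^k=0$ for $k<m$.

Fix a smooth, compactly supported $\zeta$ that vanishes on $[-c_0,c_0]$, with $\int_{-\infty}^0\zeta=-1$ and $\int_0^\infty\zeta=1$. Given $X$, let $\xi$ have density $p_0+\theta(X_1)\zeta$. Its $\tau$th quantile is $\theta(X_1)$. Define
$$Y=X_1+H(\xi),\qquad H(t)=t+h^{1+s}\sin(t/h).$$
Then (1) holds with $g(u)=u+H(\theta(u))$ and $f_0=1/H'(\theta(X_1))$.

On $[-c_0/2,c_0/2]$, the error density is $1/H'\{H^{-1}(y+H(\theta))\}$. It is $1+O(h^s)$ with derivative $O(h^{s-1})$, so (B2) holds. Next, $\|\theta\|_{(d)}\le CaK^d\le C$. For $k\le\lceil d\rceil$, the $k$th derivative of $h^{1+s}\sin(\theta/h)$ is $O\{h^{1+s}(mK)^k\}$. Its Hölder norm of order $d$ is therefore $O(h^sm^{d-1})=o(1)$. This proves (B3) and (B4). Condition (B5) holds because $f_0$ and $g'$ tend uniformly to one.

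Put $\Gamma=\int_0^1\cos(\theta/h)$ and $J=\int_0^1\theta'^2$. The bounds on $\Gamma$ hold because $\psi=1$ on three quarters of each cell. Also, $J\le Ca^2K^2=o(1)$. Since $\int\theta'=\int H'(\theta)\theta'=0$, we have, uniformly,
$$\int g'^2=1+J+o(h^s),\qquad\int f_0g'^2=1+J-h^s\Gamma+o(h^s).$$
Thus $\nu=(1+J)^{-1}+2h^s\Gamma+o(h^s)$.

Now $J=\pi^2h^2K\int\psi'^2\cdot\sum_jb_j^2$ has the same mean under both priors. Its standard deviation is at most $Ca^2K^{3/2}=o(h)$, since $d\ge2$. The stated expansion follows with $\nu_n=(1+EJ)^{-1}$.

It remains to compare the mixtures. The map $H$ is common to all the laws, so we may work with the $\xi_i$. Given the covariates, the $K$ cells are independent. In cell $j$, containing $N_j$ observations, the likelihood ratio against $p_0$ is
$$\prod_i\big\{1+\pi hb_j\psi(KX_{i1}-j+1)\,(\zeta/p_0)(\xi_i)\big\}.$$
Under $p_0$, the variables $(\zeta/p_0)(\xi_i)$ are independent, with mean zero and a fixed variance $C_0$. Expand the product and average over each prior. The terms of degree less than $m$ cancel in the difference. By orthogonality, the squared $L_2$ norm of that difference is at most $\sum_{k\ge m}\binom{N_j}k(C_0a^2)^k$.

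We have $E\binom{N_j}k\le(n/K)^k/k!$. For small $c_1$, we also have $C_0na^2/K\le m/e^2$. The expectation of the sum is therefore at most $\sum_{k\ge m}e^{-k}\le2n^{-2}$. Adding over cells, the total variation distance is at most $K/n=o(\ell_n)$. □

**Proof of Theorem 2.** We use the usual reduction to testing ([18], Chapter 2). Two sampling laws, or mixtures, at total variation distance $v$ admit no test whose two error probabilities sum to less than $1-v$. It suffices to treat each term of $r_n$ separately.

*The first term.* Let $g(u)=u$ and $h=c_1n^{-1/(2s+1)}$. Compare the error densities $p_0$ and $p_0+h^s\psi(\cdot/h)$. Here $\psi$ is smooth, even and supported in $[-1,1]$, with $\psi(0)=1$ and $\int\psi=0$.

Both laws lie in $\mathcal P$. Their chi-squared divergence is $O(h^{2s+1})$, so the sampling laws are within $1/2$ in total variation for small $c_1$. By (19), the two values of $\nu$ are $1$ and $(1+h^s)^{-2}$. They differ by at least $cn^{-s/(2s+1)}$.

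*The second term.* Let $K=\lceil n^{1/(2d'+2)}\rceil$ and $v=x_2-1/2$. Define the design density $p_X$ and the function $f_0\in[1/3,3]$ by
$$p_X(x)=1+v\sin(2\pi Kx_1),\qquad w(x):=f_0(x)p_X(x)=1+\tfrac12\cos(2\pi Kx_1)\cos(2\pi v).$$
Fix a smooth $\gamma$ such that $\gamma'$ is supported in $[1/4,3/4]$ and $\int\gamma'^2=1$. Let $\xi\sim p_0$ be independent of the covariates, and consider
$$Y=\gamma(t)+\xi/f_0(X),\qquad t=X_1+\delta(X_2-1/2),\qquad\delta\in\{0,c_1n^{-1/2}\}.$$
This is model (1) with $\beta=(1,\delta,0,\dots,0)^T/\sqrt{1+\delta^2}$ and $D=\sqrt{1+\delta^2}\,\gamma'(t)$. The Kullback–Leibler divergence between the two sampling laws is at most $Cc_1^2$. For small $c_1$ they are therefore within $1/2$ in total variation.

Put $b=2\pi K\delta$ and change variables from $(x_1,v)$ to $(t,v)$. Then $2\pi Kx_1=2\pi Kt-bv$. For $t$ near the support of $\gamma'$, the variable $v$ ranges over all of $[-1/2,1/2]$. Using $\int v^2\cos(2\pi v)\,dv=-1/(2\pi^2)$, we obtain
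$$\mu(t):=\frac{\int vw\,dv}{\int w\,dv}=\frac{b_1\sin(2\pi Kt)}{1+b_2\cos(2\pi Kt)},\qquad b_1=-\frac b{4\pi^2}+O(b^3),\qquad b_2=O(b^2).$$
The projection is
$$E_{\mathcal M}[DX]=D\,(t-\delta\mu,\ 1/2+\mu,\ 1/2,\dots,1/2)^T.$$
Since $\|\mu\|_{(d')}\le CbK^{d'}\le C$, condition (B4) holds. Conditions (B1)–(B3) are immediate.

The vector $(-\delta,1,0,\dots,0)^T$ is an eigenvector of both $\Phi$ and $\Sigma/\{\tau(1-\tau)\}$. The eigenvalues are $(1+\delta^2)^2I_w$ and $(1+\delta^2)^2I_{p_X}$, where
$$I_\omega=\iint\gamma'(t)^2\{v-\mu(t)\}^2\omega\,dv\,dt.$$
Integrals of $\gamma'^2$ against sines and cosines of $2\pi Kt$ or $4\pi Kt$ are $O(1/n)$, by repeated integration by parts. Also, $\int vw\,dv=O(b)$ and $\int vp_X\,dv=\sin(2\pi Kt)/12+O(b)$. Hence
$$I_w=\frac1{12}+O(b^2+n^{-1}),\qquad I_{p_X}=\frac{1-b_1}{12}+O(b^2+n^{-1}).$$
The other eigenvalues of $\Phi$ on $\beta^\perp$ tend to $1/12$, so (B5) holds. We conclude that
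$$V_{22}=12\tau(1-\tau)\Big\{1+\frac b{4\pi^2}+O(b^2+n^{-1})\Big\}.$$
For small $c_1$, the two values of $V_{22}$ differ by at least $cKn^{-1/2}\ge cn^{-d'/(2d'+2)}$.

*The third term.* If $s>1$, this term is smaller than the first. If $s\le1$, apply Lemma 5. With probability tending to one, $\nu\ge\nu_n+h^s/2$ under $\Pi_0$ and $\nu\le\nu_n-h^s/2$ under $\Pi_1$. The distance between the mixtures tends to zero, which gives the lower bound $c\ell_n^s$. □

**Proof of Theorem 3.** Use the priors of Lemma 5, and take $x=\{12\tau(1-\tau)\}^{1/2}$. The two prior averages of $P(\sqrt n\,\check\beta_2\le x)$ differ by $o(\ell_n)$.

The normal approximation at $x$ is $\mathsf N(\nu^{-1/2})$. This is a smooth function of $\nu$ with nonzero derivative at one. By the expansion in Lemma 5, its two prior averages differ by at least $ch^s$. Since $s\le1$, the approximation error is at least $c\ell_n^s$ for some law in one of the two supports. □

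**Proof of Proposition 1.** Let $c_t$ be the marginal $t$th quantile of $e=\xi/\omega(Z_2)$. Given $X=x$, any candidate fit differs from $Q$ by $b_1+b_2Z_2$ for some $b=b(x)$. Its conditional loss is $E\rho_t(e-b_1-b_2Z_2)$.

By symmetry, the gradient of this function vanishes at $(c_t,0)$. Its Hessian is bounded, and is uniformly positive definite on bounded sets. Thus (8) holds with $Q^*=Q+c_t$, uniformly for $t$ near $\tau$.

This function $Q^*$ belongs to the spline class. That class has a supremum-norm $n^{-1}$-net of log-cardinality $O(K\log n)$. Applying Lemma 1 to the net point nearest to $\hat Q_t$ gives
$$\|\hat Q_t-Q-c_t\|_2=O_p\{(K\log n/n)^{1/2}\}=o_p(h_n),\qquad t=\tau\pm h_n.$$
The derivative of $c_t$ at $\tau$ is $1/Ef_0$, which proves the first claim.

For any positive weight depending only on $Z$, the residual is $R=Z_2(0,X_2-1/2,\dots,X_q-1/2)^T$. Replacing $f_0$ by $Ef_0$ therefore leaves $\Sigma$ unchanged and divides $\Phi$ by $\lambda$. This multiplies $V$ by $\lambda^2$.

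Finally, let $Z_2$ take the values $0,\pm1$ with $P(Z_2\ne0)=\alpha$. Let $\omega(\pm1)=1$ and $\omega(0)=\omega_0$. Then $\lambda=\{\alpha+(1-\alpha)\omega_0\}^{-1}$, which takes every positive value as $\alpha\in(0,1)$ and $\omega_0>0$ vary. □
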